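# A Cube-Root Runtime for ℓ₁-regularized Loss Minimization on Wide Sparse Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic coordinate descent solves a smooth ℓ₁ regularized loss minimization problem in about $\kappa$ passes over the data, where $\kappa$ is proportional to $\|\mathbf w^\star\|_2^2/\epsilon$. Acceleration lowers this to $\sqrt\kappa$. We go below the square root when the number of features $d$ is much larger than the number of examples $m$. Our method samples examples in order to decide which features to update. If the minimizer is unique and the non-zero entries of the data are evenly spread, it needs $\tilde O(1+\kappa^{1/3}+\sqrt{\kappa m/d})$ passes, where a pass costs the number of non-zero entries. We also give bounds for arbitrary data and arbitrary minimizers, and show that no rule for selecting coordinates achieves this rate by itself.

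**Keywords:** L1 regularization, coordinate descent, acceleration, variance reduction, sparse data

## 1. Introduction

We study the time needed to solve

$$\min_{\mathbf w\in\mathbb R^d}\; P(\mathbf w)=\frac1m\sum_{i=1}^m L(\langle \mathbf w,\mathbf x_i\rangle,y_i)+\lambda\|\mathbf w\|_1 \tag{1}$$

to accuracy $\epsilon$. Here $\mathbf x_i\in[-1,1]^d$ and $\lambda>0$. The loss $L$ is non-negative and, as a function of its first argument, is convex with a $\beta$-Lipschitz derivative. We write $\mathbf w^\star$ for a minimizer.

The data matrix has $Z=smd$ non-zero entries and no zero row or column. A *pass* means $Z$ units of time. We call the data *balanced* if every example has $O(sd)$ non-zeros and every feature has $O(sm)$. The curvature of the average loss along feature $j$ is at most $\beta_j=\frac\beta m\sum_i x_{i,j}^2$, and we put

$$\bar\beta=\max_j\beta_j\le\beta,\qquad \kappa=\frac{\bar\beta\,\|\mathbf w^\star\|_2^2}{\epsilon},\qquad k=\frac{\bar\beta\,\|\mathbf w^\star\|_1^2}{\epsilon}.$$

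Theorem 1 of Shalev-Shwartz and Tewari (2011) bounds the expected error of stochastic coordinate descent (SCD) after $T$ steps by $d\,(\bar\beta\|\mathbf w^\star\|_2^2/2+P(0))/(T+1)$. Leaving aside the term $P(0)$, this is a runtime of $O(smd\,\kappa)$. The accelerated method of Fercoq and Richtárik (2015) improves it to $O(smd\sqrt\kappa)$.

Our main result, Theorem 2, gives on balanced data the runtime

$$\tilde O\left(smd\left(1+\Big(\frac km\Big)^{1/3}+\Big(\frac kd\Big)^{1/2}\right)\right). \tag{2}$$

Problem (1) always has a minimizer with at most $m$ non-zeros. For such a minimizer, and in particular for a unique one, $k\le m\kappa$ and (2) is at most

$$\tilde O\left(smd\left(1+\kappa^{1/3}+\sqrt{\frac md}\,\sqrt\kappa\right)\right). \tag{3}$$

Up to logarithms, (3) improves on the accelerated bound by the factor $\min\{\kappa^{1/6},\sqrt{d/m}\}$. If the data are not balanced, the same minimizer gives

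$$\tilde O\left(smd\left(1+\Big(\frac{\beta\|\mathbf w^\star\|_2^2}{\epsilon}\Big)^{1/3}\right)+m^2\Big(\frac{\beta\|\mathbf w^\star\|_2^2}{\epsilon}\Big)^{2/3}\right), \tag{4}$$

whose last term does not involve $d$. Proposition 4 extends the cube-root term to minimizers with any support.

The method rests on a division of labor. On wide data a feature is cheap to read, but finding the feature that has just become useful takes a whole pass. An example is more expensive, but it carries information about many features at once. We therefore use coordinate steps to adjust the features that already have large weight, and sampled examples to find new ones. In an accelerated outer loop of $N$ iterations, each iteration has to give the new features a total weight of only about $\|\mathbf w^\star\|_1/N^2$. This small budget produces the cube root.

The result has some limits. It gains nothing when $d\le m$. It needs access to both the rows and the columns of the data, so it improves the runtime for (1) and is not an iteration bound for a black-box objective. Lemma 5 shows that a broad class of methods based only on partial derivatives cannot attain (3). Our iterates may be dense. We do not claim that (2) is optimal, and we report no experiments.

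We count real arithmetic operations. Evaluating $L$, $L'$, $\exp$ or $\ln$, rounding, and drawing a uniform random number each have unit cost. The notation $\tilde O$ hides factors polylogarithmic in $m$, $d$, $P(0)/\epsilon$ and $\bar\beta B^2/\epsilon$, where $B$ is the bound on $\|\mathbf w^\star\|_1$ given to the algorithm.

### 1.1 Related Work

The comparisons below are for balanced data with $d\ge m$.

#### 1.1.1 METHODS THAT SAMPLE FEATURES

The analysis of SCD was generalized and sharpened by Nesterov (2012), Richtárik and Takáč (2014) and Lu and Xiao (2015). Accelerated proximal versions are due to Fercoq and Richtárik (2015) and Lin et al. (2015). Non-uniform sampling (Allen-Zhu et al., 2016) replaces $\bar\beta$ by an average of the $\beta_j$ but keeps the square root. Sidford and Tian (2018) sample coordinates according to changing multiplicative weights, an idea that we also use.

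#### 1.1.2 METHODS THAT SAMPLE EXAMPLES

Accelerated finite-sum methods (Shalev-Shwartz and Zhang, 2016; Allen-Zhu, 2018) need $\tilde O(1+\sqrt{\kappa d/m})$ passes in the Euclidean geometry. In the ℓ₁ geometry, the bound of Allen-Zhu (2018) is no smaller than $\sqrt{k/m}$. For bilinear games, Carmon et al. (2019, 2020) sample both rows and columns and exploit sparsity. With $k$ in the role of the inverse squared accuracy of the game, their row-column method takes $\tilde O(1+\sqrt{k/m})$ passes. When $k$ is of order $m\kappa$, this is again $\sqrt\kappa$.

Several of our tools come from this line of work. We sample an example according to the squared change of its derivative and clip the estimate, following Clarkson et al. (2012) and Carmon et al. (2019). We restart from a random iterate as Johnson and Zhang (2013) do. We measure a coordinate step by its share of a duality gap, as in Shalev-Shwartz and Zhang (2013). Our token steps are block Frank-Wolfe steps (Lacoste-Julien et al., 2013).

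#### 1.1.3 INTERIOR POINT METHODS

Linear programs of the same shape can be solved in time $\tilde O(\sqrt m\,(Z+m^2))$ (Lee and Sidford, 2015) or $\tilde O(md+m^{2.5})$ (van den Brand et al., 2021). Liu et al. (2025) reach $\tilde O(md+\mathrm{poly}(m))$ for more general convex problems. These bounds are preferable at very high accuracy, but they amount to at least $\min\{\sqrt m,1/s\}$ passes.

#### 1.1.4 RECENT WORKS WITH CUBE-ROOT RATES

Full-gradient methods can minimize a Euclidean-smooth function over an ℓ₁ ball with error $\tilde O(1/N^3)$ after $N$ gradients. Ouyang (2026) proved this for quadratics, and Martínez-Rubio et al. (2026) and Loginov et al. (2026) proved it in general. For our data these bounds are at least $k^{1/3}$ passes, which exceeds the middle term of (2) by the factor $m^{1/3}$.

The closest earlier work is that of Carmon et al. (2024). They solve an $m\times d$ bilinear game to accuracy $k^{-1/2}$ in time $\tilde O(md+md\,(k/m)^{1/3}+mk)$, using ball acceleration and sketches. Thus the factor $(k/m)^{1/3}$ already appears there, for a different problem and with the dense cost $md$. Our bound (2) equals

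$$s\cdot\tilde O\big(md+md\,(k/m)^{1/3}+m\sqrt{dk}\big).$$

It holds for every smooth loss, gains the density $s$ in every term, and accelerates the last term. Our outer loop combines contracted proximal steps (Doikov and Nesterov, 2020) with a damping rule in the spirit of Carmon et al. (2022).

As an example, take $d=m^{4/3}$, $s=m^{-1/2}$, $\kappa=m$ and $k=m^2$. Every earlier bound in this section is then at least $m^{1/2}$ passes, whereas (3) is $\tilde O(m^{1/3})$ passes.

## 2. Coordinate Descent Guided by Sampled Examples

We first remove the absolute values from (1). Let $n=2d+1$. Let $A$ be the $m\times n$ matrix with columns $\mathbf a_j=\sqrt{\beta/m}\,(x_{1,j},\dots,x_{m,j})$ and $\mathbf a_{d+j}=-\mathbf a_j$ for $j\le d$, and $\mathbf a_n=0$. We extend the notation $\beta_j=\|\mathbf a_j\|_2^2$ to all $j\le n$. Put $\lambda_j=\lambda$ for $j<n$ and $\lambda_n=0$, and define

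$$Q(\mathbf u)=F(A\mathbf u)+\langle\boldsymbol\lambda,\mathbf u\rangle,\qquad F(\mathbf a)=\frac1m\sum_{i=1}^m L\big(\sqrt{m/\beta}\;a_i,\,y_i\big).$$

The function $F$ is convex and separable, and its gradient is 1-Lipschitz. If $\mathbf u\ge0$ and $w_j=u_j-u_{d+j}$, then $P(\mathbf w)\le Q(\mathbf u)$. Conversely, if $B\ge\|\mathbf w^\star\|_1$, there is $\mathbf u^\star\ge0$ with $\sum_ju_j^\star=B$ and $Q(\mathbf u^\star)=P(\mathbf w^\star)$. Its last coordinate holds the unused weight.

Let $Z_j$ be the number of non-zeros of $\mathbf a_j$. The costs of working with a row and with a column are measured by

$$r=\max_i\sum_{j\le d:\,x_{i,j}\ne0}\beta_j,\qquad c=\bar\beta\,\max_j Z_j .$$

Theorems 1 and 2 use neither the bound $|x_{i,j}|\le1$ nor the fact that all features have the same penalty $\lambda$.

This section solves a subproblem. We are given $\bar{\mathbf u},\bar{\mathbf v}\ge0$, numbers $h_1,\dots,h_n>0$, a budget $b>0$ and a tolerance $\delta>0$. With $\mathcal S_b=\{\mathbf q\ge0:\sum_jq_j=b\}$, the subproblem is

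$$\min_{\mathbf v\ge0,\ \mathbf q\in\mathcal S_b}H(\mathbf v,\mathbf q)=Q(\bar{\mathbf u}+\mathbf v+\mathbf q)+\Omega(\mathbf v),\qquad \Omega(\mathbf v)=\sum_{j=1}^n\frac{(v_j-\bar v_j)^2}{2h_j}. \tag{5}$$

The minimum $H^\star\ge0$ is attained. Every affine function $\ell\le Q$ gives the lower bound

$$D(\ell)=\min_{\mathbf v\ge0,\ \mathbf q\in\mathcal S_b}\big\{\ell(\bar{\mathbf u}+\mathbf v+\mathbf q)+\Omega(\mathbf v)\big\}\le H^\star .$$

We look for $\mathbf v$, $\mathbf q$ and $\ell$ with $H(\mathbf v,\mathbf q)\le D(\ell)+\delta$.

The vector $\mathbf v$ is updated by ordinary coordinate steps. The vector $\mathbf q$ consists of $M$ *tokens* of weight $b/M$, each placed on one coordinate. A token step moves a random token to a coordinate drawn from an exponential weights distribution. The parameters are

$$M=\Big\lceil\frac{320\,\bar\beta b^2\ln n}{\delta}\Big\rceil,\quad W=M+\sum_{j=1}^n(1+\bar\beta h_j),\quad T=\lceil4W\rceil,\quad \eta=\frac{M}{64\,b\bar\beta W},\quad \pi_j=\frac{M\beta_j}{W\bar\beta}.$$

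The exponential weights are fed by the following estimate of $A^\top\boldsymbol\phi$, for $\boldsymbol\phi\in\mathbb R^m$. Draw an example $i$ with probability $\phi_i^2/\|\boldsymbol\phi\|_2^2$, and draw $\zeta$ uniformly from $[0,1]$. Set

$$\xi_j=\frac{A_{i,j}\,\|\boldsymbol\phi\|_2^2}{\phi_i\,\pi_j}\quad\text{if }A_{i,j}\neq0\text{ and }\zeta\le\pi_j,\qquad \xi_j=0\quad\text{otherwise}. \tag{6}$$

If $\boldsymbol\phi=0$, set $\boldsymbol\xi=0$. Summing over $i$ gives

$$\mathbb E[\xi_j]=\langle\mathbf a_j,\boldsymbol\phi\rangle,\qquad \mathbb E[\xi_j^2]\le\frac{\bar\beta W}{M}\|\boldsymbol\phi\|_2^2. \tag{7}$$

We write $\mathrm{clip}(a)$ for the point of $[-1,1]$ nearest to $a$.

---

**Algorithm 1** One round of guided coordinate descent

**input:** $\mathbf v\ge0$ and a placement $\mathbf q$ of the tokens

let $\mathbf S_0=0$

**for** $t=1,\dots,T$ **do**

1. let $(\mathbf v_t,\mathbf q_t)=(\mathbf v,\mathbf q)$, $\;\mathbf u_t=\bar{\mathbf u}+\mathbf v+\mathbf q$, $\;\boldsymbol\theta_t=\nabla F(A\mathbf u_t)$, $\;\mathbf g_t=\boldsymbol\lambda+A^\top\boldsymbol\theta_t$
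2. let $\mathbf p_t$ be the distribution with $p_{t,j}\propto\exp(-S_{t-1,j}-\eta g_{1,j})$
3. draw $\boldsymbol\xi_t$ by (6) with $\boldsymbol\phi=\boldsymbol\theta_t-\boldsymbol\theta_1$
4. make exactly one of the following moves:
   - with probability $(1+\bar\beta h_j)/W$ for each $j$, set $v_j\leftarrow\max\Big\{0,\dfrac{\bar\beta h_jv_j+\bar v_j-h_jg_{t,j}}{1+\bar\beta h_j}\Big\}$
   - with probability $1/W$ for each token, move it to a coordinate drawn from $\mathbf p_t$
5. let $S_{t,j}=S_{t-1,j}+\eta g_{1,j}+\mathrm{clip}(\eta\xi_{t,j})$ for all $j$

**end for**

**output:** $(\mathbf v_t,\mathbf q_t)$ for a uniformly random $t\le T$, and $\ell=\frac1T\sum_t\ell_t$, where $\ell_t(\mathbf u)=Q(\mathbf u_t)+\langle\mathbf g_t,\mathbf u-\mathbf u_t\rangle$

---

The complete procedure, which we call GUIDE, works in *attempts*. An attempt starts with $\mathbf v=0$ and all tokens on coordinate $n$, where the objective is $H_0=Q(\bar{\mathbf u})+\Omega(0)$. It runs $J=\lceil\log_2(2+4H_0/\delta)\rceil$ rounds, each from the output of the previous one. If the last output satisfies $H(\mathbf v,\mathbf q)\le D(\ell)+\delta$, GUIDE returns it. Otherwise it makes a fresh attempt.

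### 2.1 Efficient Implementation

Apart from $\mathbf g_1$, the vectors $\mathbf g_t$, $\mathbf p_t$ and $\mathbf S_t$ are never formed. We store $A\mathbf u_t$, $\boldsymbol\theta_t$, and a binary tree of partial sums of $(\theta_{t,i}-\theta_{1,i})^2$. Computing $g_{t,j}$ or changing the $j$th coordinate then costs $\tilde O(1+Z_j)$, and drawing an example costs $\tilde O(1)$. Since $T=O(W)$, the moves of one round have expected cost

$$\tilde O\Big(\sum_j(1+\bar\beta h_j)(1+Z_j)+M\max_jZ_j\Big).$$

The entries of each row of $A$ are sorted once by decreasing $\beta_j$, so the non-zeros of $\boldsymbol\xi_t$ form a prefix of the sampled row. The expected length of this prefix is at most $2Mr/(W\bar\beta)$. Over a round, the lengths add up to $O(Mr/\bar\beta)$ in expectation.

The distribution $\mathbf p_t$ changes by these sparse terms and by the fixed dense term $\eta\mathbf g_1$. Lemma 6 in Appendix B handles each sparse change and each sample in expected time $\tilde O(1)$, with $\tilde O(n+T)$ further work per round.

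The gradient of $\ell$ is $\boldsymbol\lambda+A^\top\frac1T\sum_t\boldsymbol\theta_t$, and $\ell(0)=\frac1T\sum_t\big(F(A\mathbf u_t)-\langle\boldsymbol\theta_t,A\mathbf u_t\rangle\big)$. Both sums split over the examples. We update the share of an example only when its prediction changes, and once more at the end. The output index $t$ is drawn in advance. Finally, $D(\ell)$ has a closed form that takes $O(n)$ time to evaluate.

Since $r/\bar\beta\le d\le Z$ and $\max_jZ_j\le Z$, the expected cost of one round is

$$\tilde O\Big(Z+c\sum_jh_j+(r+c)\frac{b^2}{\delta}\Big). \tag{8}$$

Within this section the hidden logarithms are those of $m$, $d$, $W$ and $H_0/\delta$.

### 2.2 Runtime Guarantee

Up to logarithms, the whole procedure costs no more than one round.

**Theorem 1** *GUIDE returns a feasible pair $(\mathbf v,\mathbf q)$ and an affine function $\ell\le Q$ with $H(\mathbf v,\mathbf q)\le D(\ell)+\delta$. Its expected runtime is bounded by* (8).

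**Proof** Convexity gives $\ell\le Q$, and the other inequality is the stopping rule. It suffices to show that an attempt succeeds with probability at least $1/2$.

Fix a round and its input. Write $H_t=H(\mathbf v_t,\mathbf q_t)$ and $G_t=H_t-H^\star$, and let $\mathbb E_t$ denote expectation given everything before step $t$. Let $\mathbf g=\frac1T\sum_t\mathbf g_t$ be the gradient of $\ell$.

We begin with the decrease in one step. Let $\psi_j(a)=g_{t,j}a+(a-\bar v_j)^2/(2h_j)$, and let $v_j^\circ$ minimize $\psi_j$ over $a\ge0$. The coordinate move minimizes $\psi_j(a)-\psi_j(v_{t,j})+\frac{\bar\beta}2(a-v_{t,j})^2$ over $a\geq0$, and this expression bounds the change in $H$ from above. Evaluate it at $a=v_{t,j}+\rho(v_j^\circ-v_{t,j})$ with $\rho=1/(1+\bar\beta h_j)$. The value is

$$-\rho\big(\psi_j(v_{t,j})-\psi_j(v_j^\circ)\big)+\frac\rho2\Big(\bar\beta\rho-\frac{1-\rho}{h_j}\Big)(v_j^\circ-v_{t,j})^2,$$

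and the second term is zero. With $D_t=\min_{\mathbf v\ge0}\{\ell_t(\bar{\mathbf u}+\mathbf v)+\Omega(\mathbf v)\}$, we also have

$$\sum_j\big(\psi_j(v_{t,j})-\psi_j(v_j^\circ)\big)=H_t-\langle\mathbf g_t,\mathbf q_t\rangle-D_t .$$

Moving a token from $j$ to $j'$ changes $H$ by at most $\frac bM(g_{t,j'}-g_{t,j})+2\bar\beta b^2/M^2$, because $\|\mathbf a_{j'}-\mathbf a_j\|_2^2\le4\bar\beta$. Summed over the tokens and averaged over $j'$, this is $b\langle\mathbf g_t,\mathbf p_t\rangle-\langle\mathbf g_t,\mathbf q_t\rangle+2\bar\beta b^2/M$. Weighting all moves by their probabilities gives

$$W\,\mathbb E_t[H_t-H_{t+1}]\ \ge\ H_t-D_t-b\langle\mathbf g_t,\mathbf p_t\rangle-\frac{2\bar\beta b^2}{M}. \tag{9}$$

Next we bound the regret of $\mathbf p_t$. Every real $a$ satisfies $e^{\mathrm{clip}(a)}\le1+a+a^2$. This is standard for $|a|\le1$. The right side exceeds $3$ for $a>1$, and it exceeds $1$ for $a<-1$. Put $\sigma_t^2=\frac{\bar\beta W}M\|\boldsymbol\theta_t-\boldsymbol\theta_1\|_2^2$. By (7), for both signs,

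$$\mathbb E_t\big[e^{\pm\mathrm{clip}(\eta\xi_{t,j})}\big]\le1\pm\eta(g_{t,j}-g_{1,j})+\eta^2\sigma_t^2. \tag{10}$$

Let $\Phi_t=\sum_je^{-S_{t,j}}$. The definition of $\mathbf p_t$ gives

$$\frac{\Phi_t}{\Phi_{t-1}}=\frac{\sum_jp_{t,j}\,e^{-\mathrm{clip}(\eta\xi_{t,j})}}{\sum_jp_{t,j}\,e^{\eta g_{1,j}}}.$$

Apply $\ln a\le a-1$ and (10) to the numerator, and Jensen's inequality to the denominator. This yields $\mathbb E_t\ln(\Phi_t/\Phi_{t-1})\le-\eta\langle\mathbf g_t,\mathbf p_t\rangle+\eta^2\sigma_t^2$. Since $\Phi_0=n$ and $\ln\Phi_T\ge-\min_jS_{T,j}$,

$$\eta\,\mathbb E\sum_t\langle\mathbf g_t,\mathbf p_t\rangle\le\ln n+\mathbb E\min_jS_{T,j}+\eta^2\,\mathbb E\sum_t\sigma_t^2 .$$

Now let $Y_j=S_{T,j}-\eta Tg_j-\eta^2\sum_t\sigma_t^2$. Applying (10) with the plus sign, one step at a time, shows that $\mathbb E\,e^{Y_j}\le1$. Hence $\mathbb E\max_jY_j\le\ln n$, and so

$$\mathbb E\Big[\frac1T\sum_t\langle\mathbf g_t,\mathbf p_t\rangle-\min_jg_j\Big]\le\frac{2\ln n}{\eta T}+\frac{2\eta}{T}\,\mathbb E\sum_t\sigma_t^2. \tag{11}$$

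The variance is controlled by the objective. Let $\hat{\mathbf u}=\bar{\mathbf u}+\hat{\mathbf v}+\hat{\mathbf q}$ come from a minimizer of (5), and let $\hat{\boldsymbol\theta}=\nabla F(A\hat{\mathbf u})$. First-order optimality gives the first inequality below. The second holds for every convex function with a 1-Lipschitz gradient (Nesterov, 2004, Theorem 2.1.5):

$$G_t\ge F(A\mathbf u_t)-F(A\hat{\mathbf u})-\langle\hat{\boldsymbol\theta},A\mathbf u_t-A\hat{\mathbf u}\rangle\ge\tfrac12\|\boldsymbol\theta_t-\hat{\boldsymbol\theta}\|_2^2 .$$

Therefore

$$\|\boldsymbol\theta_t-\boldsymbol\theta_1\|_2^2\le4(G_t+G_1). \tag{12}$$

Let $\Gamma=\mathbb E\big[\frac1T\sum_tH_t-D(\ell)\big]$ be the expected gap of the output. It is finite, since a round has finitely many possible trajectories. We have $D(\ell)\ge\frac1T\sum_tD_t+b\min_jg_j$ and $\mathbb E\frac1T\sum_tG_t\le\Gamma$. Average (9) over $t$, and insert (11), (12) and the values of $\eta$ and $T$. The result is

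$$\Gamma\le\frac{G_1}4+\frac{2\bar\beta b^2}{M}+\frac{32\,\bar\beta b^2\ln n}{M}+\frac{\Gamma+G_1}{8}.$$

As $\ln n\ge1$, this implies

$$\Gamma\le\frac{G_1}2+\frac{40\,\bar\beta b^2\ln n}{M}\le\frac{G_1}2+\frac\delta8 .$$

The value $G_1$ of a round is at most the gap of the preceding output, and in the first round it is at most $H_0$. After $J$ rounds the expected gap is therefore at most $2^{-J}H_0+\delta/4\le\delta/2$. The gap is non-negative, so Markov's inequality completes the proof. ■

## 3. Guided Coordinate Descent with Acceleration

The outer loop keeps a solution $\mathbf u\ge0$ and a positive vector $\mathbf z\in\mathcal S_B$ of multiplicative weights. It calls GUIDE around the point $(1-\tau)\mathbf u+\tau\mathbf z$, with $h_j$ proportional to $z_j$. Features of large weight are thus visited more often.

The gradient returned by GUIDE updates $\mathbf z$. We damp this update so that, before normalization, no weight grows by more than a factor $e$. Damping is needed only when the gradient has a very negative entry. In that case the tokens have made enough progress to compensate for the shorter step.

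---

**Algorithm 2** Accelerated guided coordinate descent

**parameters:** $B>0$, $\epsilon>0$

let $N=\Big\lceil\max\Big\{\big(\tfrac{rB^2}{Z\epsilon}\big)^{1/3},\big(\tfrac{cB^2}{Z\epsilon}\big)^{1/2}\Big\}\Big\rceil$, $\;\tau=\dfrac1N$, $\;b=\dfrac{B\ln n}{2N^2}$, $\;\mathbf u=0$, $\;\Delta=P(0)$

**while** $\Delta>\epsilon$ **do**

1. let $\gamma=N\Delta/(B\ln n)$, $\;\delta=\Delta/(4N)$, $\;\mathbf z=(B/n,\dots,B/n)$
2. repeat $8N$ times:
   - get $(\mathbf v,\mathbf q,\ell)$ from GUIDE with $\bar{\mathbf u}=(1-\tau)\mathbf u$, $\;\bar{\mathbf v}=\tau\mathbf z$, $\;h_j=2\tau z_j/\gamma$, budget $b$ and tolerance $\delta$
   - let $\mathbf u'=(1-\tau)\mathbf u+\mathbf v+\mathbf q$, and set $\mathbf u\leftarrow\mathbf u'$ if $Q(\mathbf u')<Q(\mathbf u)$
   - let $\mathbf g=\nabla\ell$, $\;\nu=-\min_jg_j$, $\;\alpha=\gamma/\max\{\gamma,\nu\}$
   - set $z_j\leftarrow z_je^{-\alpha g_j/\gamma}$ for all $j$, and rescale $\mathbf z$ to have sum $B$
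3. set $\Delta\leftarrow\Delta/2$

**end while**

**output:** $\mathbf w$ with $w_j=u_j-u_{d+j}$

---

### 3.1 Runtime Guarantee

The next theorem is our main result.

**Theorem 2** *For all $B,\epsilon>0$, the expected runtime of Algorithm 2 is*

$$\tilde O\left(Z+Z^{2/3}\Big(\frac{rB^2}{\epsilon}\Big)^{1/3}+Z^{1/2}\Big(\frac{cB^2}{\epsilon}\Big)^{1/2}\right). \tag{13}$$

*If $B\ge\|\mathbf w^\star\|_1$, then with probability one its output satisfies $P(\mathbf w)-P(\mathbf w^\star)\le\epsilon$.*

**Proof** We prove the accuracy claim first. Take $\mathbf u^\star\in\mathcal S_B$ as in Section 2, and define

$$G(\mathbf u)=Q(\mathbf u)-Q(\mathbf u^\star),\qquad \mathrm{KL}(\mathbf z)=\sum_ju_j^\star\ln\frac{u_j^\star}{z_j},\qquad \Psi=G(\mathbf u)+\tau\gamma\,\mathrm{KL}(\mathbf z).$$

Both $G$ and $\mathrm{KL}$ are non-negative. Call one execution of the while loop an epoch. We show that an epoch that starts with $G(\mathbf u)\le\Delta$ ends with $G(\mathbf u)\le\Delta/2$. Since $G(0)\le P(0)$, the claim then follows by induction.

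We need the function

$$\varphi(a)=\min_{\rho\ge0}\Big\{\rho a+\frac{(\rho-1)^2}4\Big\}=\begin{cases}a-a^2& a\le1/2,\\ 1/4& a>1/2.\end{cases}$$

It is concave and $\varphi(0)=0$, so $\alpha\varphi(a)\le\varphi(\alpha a)$ for $\alpha\in[0,1]$. Moreover, $\varphi(a)\le1-e^{-a}$ for $a\ge-1$. On $[-1,1/2]$ this follows from $e^{-a}\le1-a+a^2$, and beyond $1/2$ it follows from $1-e^{-1/2}>1/4$.

Consider one iteration, which takes $(\mathbf u,\mathbf z)$ to $(\mathbf u^+,\mathbf z^+)$. Substituting $v_j=\tau z_j\rho_j$ in the definition of $D(\ell)$ gives

$$D(\ell)=(1-\tau)\ell(\mathbf u)+\tau\ell(0)+\tau\gamma\sum_jz_j\varphi(g_j/\gamma)-b\nu .$$

By Theorem 1 we have $Q(\mathbf u')\le D(\ell)+\delta$, $\;\ell(\mathbf u)\le Q(\mathbf u)$ and $\ell(0)\le Q(\mathbf u^\star)-\langle\mathbf g,\mathbf u^\star\rangle$. Hence

$$G(\mathbf u')\le(1-\tau)G(\mathbf u)+\tau\Big(\gamma\sum_jz_j\varphi(g_j/\gamma)-\langle\mathbf g,\mathbf u^\star\rangle\Big)-b\nu+\delta. \tag{14}$$

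The choice of $\alpha$ ensures that $\alpha g_j/\gamma\ge-1$ for every $j$. Using $\ln a\le a-1$ and then the two properties of $\varphi$, we get

$$\begin{aligned}
\mathrm{KL}(\mathbf z^+)-\mathrm{KL}(\mathbf z)&=\frac\alpha\gamma\langle\mathbf g,\mathbf u^\star\rangle+B\ln\Big(\frac1B\sum_jz_je^{-\alpha g_j/\gamma}\Big)\\
&\le\frac\alpha\gamma\langle\mathbf g,\mathbf u^\star\rangle-\sum_jz_j\big(1-e^{-\alpha g_j/\gamma}\big)\\
&\le-\frac\alpha\gamma\Big(\gamma\sum_jz_j\varphi(g_j/\gamma)-\langle\mathbf g,\mathbf u^\star\rangle\Big).
\end{aligned} \tag{15}$$

Since $\mathbf u^+$ is the better of $\mathbf u$ and $\mathbf u'$, we have $G(\mathbf u^+)\le(1-\alpha)G(\mathbf u)+\alpha G(\mathbf u')$. Add $\alpha$ times (14) to $\tau\gamma$ times (15). The bracketed terms cancel, leaving

$$\Psi^+\le\Psi-\alpha\tau G(\mathbf u)-\alpha b\nu+\delta. \tag{16}$$

Here $\nu\ge0$, because $g_n=0$.

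Suppose that the epoch ends with $G(\mathbf u)>\Delta/2$. As $G$ never increases, this inequality holds throughout the epoch. In an iteration with $\alpha=1$ we then have $\alpha\tau G(\mathbf u)>\Delta/(2N)$. In an iteration with $\alpha<1$ we have $\alpha b\nu=b\gamma=\Delta/(2N)$. In both cases (16) lowers $\Psi$ by at least $\Delta/(4N)$.

At the start of the epoch, $\Psi\le\Delta+\tau\gamma B\ln n=2\Delta$. After $8N$ iterations we would have $\Psi\le0$, which contradicts $G(\mathbf u)>\Delta/2$. This proves the accuracy claim.

For the runtime we make no assumption on $B$. The algorithm keeps $Q(\mathbf u)\le P(0)$, so convexity gives $H_0\le P(0)+\tau\gamma B/4\le2P(0)$ in every call to GUIDE. In every call we also have $\Delta>\epsilon$ and

$$\sum_jh_j=\frac{2B^2\ln n}{N^2\Delta},\qquad \frac{b^2}{\delta}=\frac{B^2\ln^2n}{N^3\Delta}.$$

There are logarithmically many epochs, each with $8N$ calls, and the work outside GUIDE is $O(Z)$ per call. By Theorem 1 the expected total is

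$$\tilde O\Big(NZ+\frac{cB^2}{N\epsilon}+\frac{rB^2}{N^2\epsilon}\Big).$$

The choice of $N$ makes each of the last two terms at most $NZ$, and $NZ$ is bounded by (13). ■

Only the runtime in Theorem 2 is left to chance. If we restart whenever it exceeds twice its bound, then $t$ runs suffice with probability at least $1-2^{-t}$.

If no good $B$ is known, we can interleave copies of the algorithm for values of $B$ that double from $\sqrt{\epsilon/\bar\beta}$ until they reach $P(0)/\lambda\ge\|\mathbf w^\star\|_1$. The smallest value costs $\tilde O(Z)$. The best current solution is $\epsilon$-accurate once the copy with the smallest valid $B$ has finished, so we lose one more logarithmic factor.

We now express the result through $\|\mathbf w^\star\|_2$. Suppose that the features in the support of a minimizer are linearly dependent. Along a dependence the loss is constant and the ℓ₁ norm is locally linear, so by optimality the norm is locally constant too. We can therefore move until some weight vanishes. Repeating this gives a minimizer with at most $m$ non-zeros.

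**Corollary 3** *Let $\mathbf w^\star$ have at most $m$ non-zeros, as it does if the minimizer is unique, and let $R\ge\|\mathbf w^\star\|_2$. Algorithm 2 with $B=\sqrt m\,R$ finds an $\epsilon$-accurate solution of* (1) *in expected time*

$$\tilde O\Big(smd\big(1+(\beta R^2/\epsilon)^{1/3}\big)+m^2(\beta R^2/\epsilon)^{2/3}\Big).$$

*On balanced data the expected time is also*

$$\tilde O\Big(smd\big(1+(\bar\beta R^2/\epsilon)^{1/3}+\sqrt{m/d}\;(\bar\beta R^2/\epsilon)^{1/2}\big)\Big).$$

**Proof** The Cauchy-Schwarz inequality gives $\|\mathbf w^\star\|_1\le B$. Since $|x_{i,j}|\le1$, we have $r\le\beta Z/m$ and $c\le\beta m$. With $K=\beta R^2/\epsilon$, the bound (13) is then $\tilde O(Z+ZK^{1/3}+m\sqrt{ZK})$. Its last term is the geometric mean of $ZK^{1/3}$ and $m^2K^{2/3}$, which proves the first claim. On balanced data $r=O(\bar\beta Z/m)$ and $c=O(\bar\beta Z/d)$. Substituting these in (13) gives the second claim, and with $B=\|\mathbf w^\star\|_1$ it gives (2). ■

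The corollary applies to logistic regression with $\beta=1/4$ and $P(0)=\ln2$, and to the Lasso with $\beta=1$ and $P(0)=\frac1{2m}\sum_iy_i^2$.

When there are many minimizers, a dense one may have a much smaller Euclidean norm than any sparse one. A random rescaling of the features lets the cube-root term benefit from it. We use the following inequality of Dyer et al. (1986). Suppose that $\hat{\mathbf u}\ge0$ satisfies a fixed system of $m'$ linear equations, and that the costs $\zeta_j$ are independent and uniform on $[0,1]$. Then the minimum of $\sum_j\zeta_ju_j$ over the non-negative solutions of the system has expectation at most $m'\max_j\hat u_j$.

**Proposition 4** *Let $\mathbf w^\star$ be any minimizer, and let positive bounds $B\ge\|\mathbf w^\star\|_1$ and $R\ge\|\mathbf w^\star\|_2$ be given. One can find a solution that is $\epsilon$-accurate with probability at least $1/2$ in expected time*

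$$\tilde O\left(Z+Z^{2/3}\Big(\frac{r\,mR^2}{\epsilon}\Big)^{1/3}+Z^{1/2}\Big(\frac{cB^2}{\epsilon}\Big)^{1/2}\right).$$

**Proof** We may assume that $B^2\le dR^2$. If $B^2\le mR^2$, Theorem 2 applies directly. Otherwise let $\zeta_0=mR^2/B^2\in[1/d,1)$. Draw independent uniform $\zeta_1,\dots,\zeta_d\in[0,1]$ and set $\omega_j=\sqrt{\max\{\zeta_j,\zeta_0\}}$. In the variables $\omega_jw_j$, problem (1) has data $x_{i,j}/\omega_j$ and penalties $\lambda/\omega_j$. We run Algorithm 2 on this problem with

$$\tilde B=2(2+\log_2d)\sqrt{m+1}\,R .$$

To check that $\tilde B$ is large enough, rank the non-zero weights of $\mathbf w^\star$ by decreasing magnitude. Let block $I_l$ contain the ranks in $[2^l,2^{l+1})$, and let $\mu_l$ be its largest magnitude. Then $|I_l|\le2^l$ and $2^l\mu_l^2\le R^2$.

Within each block, keep the signs and replace the magnitudes by numbers $u_j\ge0$ that minimize $\sum_{j\in I_l}\zeta_ju_j$ subject to $m+1$ equations. The equations preserve the ℓ₁ norm of the block and its contribution to each of the $m$ predictions. The resulting vector $\mathbf w'$ is again a minimizer. The Cauchy-Schwarz inequality, Jensen's inequality and the bound of Dyer et al. give

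$$\mathbb E\sum_{j\in I_l}\sqrt{\zeta_j}\,u_j\le\sqrt{2^l\mu_l\cdot(m+1)\mu_l}\le\sqrt{m+1}\,R .$$

There are at most $1+\log_2d$ blocks, and $\sqrt{\zeta_0}\|\mathbf w'\|_1\le\sqrt m\,R$. Thus $\mathbb E\sum_j\omega_j|w_j'|\le\tilde B/2$. By Markov's inequality, $\tilde B$ is a valid bound with probability at least $1/2$.

It remains to bound the parameters $\tilde r$ and $\tilde c$ of the rescaled data. Clearly $\tilde c\le c/\zeta_0$. Also $\tilde r=\max_iX_i$, where $X_i=\sum_{j:x_{i,j}\ne0}\beta_j/\omega_j^2$ is a sum of independent terms in $[0,\bar\beta/\zeta_0]$. Since $\mathbb E\,\omega_j^{-2}=1+\ln(1/\zeta_0)$, we have $\mathbb EX_i\le r(1+\ln d)$. The inequality $e^a\le1+2a$ on $[0,1]$ gives $\mathbb E\exp(\zeta_0X_i/\bar\beta)\le\exp(2\zeta_0\mathbb EX_i/\bar\beta)$, and therefore

$$\mathbb E\,\tilde r\le2r(1+\ln d)+\frac{\bar\beta\ln m}{\zeta_0}.$$

As $\bar\beta\le c$, it follows that $\tilde c\tilde B^2=\tilde O(cB^2)$ and $\mathbb E\,\tilde r\tilde B^2=\tilde O(rmR^2+cB^2)$. Insert these in (13), using the concavity of the cube root and the inequality $Z^{2/3}a^{1/3}\le Z+\sqrt{Za}$. ■

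On balanced data, with $B$ and $R$ equal to the norms of $\mathbf w^\star$, Proposition 4 gives $\tilde O(1+\kappa^{1/3}+\sqrt{k/d})$ passes. Since $k\le d\kappa$, this never exceeds the accelerated coordinate bound by more than logarithmic factors, whichever minimizer is used.

## Appendix A.

Call an algorithm a *coordinate method* if it meets two conditions. First, it learns about the average loss only through partial derivatives. Second, its query points and its output are supported on features for which an earlier query returned a non-zero value. The choice of queries may be random and adaptive. SCD and its accelerated versions are coordinate methods. The next lemma hides the chain quadratic of Nesterov (2004) among irrelevant features.

**Lemma 5** *Let $K\ge1$ be an integer and let $d\ge m\ge8K$. There are a Lasso problem with balanced data and a unique minimizer, and an accuracy $\epsilon$, for which $\kappa=\Theta(K^2)$ and the following holds. If the features are permuted uniformly at random, then any coordinate method that makes fewer than $dK/16$ queries is $\epsilon$-accurate with probability at most $2/7$.*

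**Proof** Let $\mathbf e^i$ be the standard basis vectors of $\mathbb R^m$, and let the label vector be $\mathbf e^1$. For $j<4K$, the $j$th feature is $\mathbf e^j-\mathbf e^{j+1}$. Call these the chain features. Each remaining feature is some $\mathbf e^i$ with $i>4K$, and these are spread as evenly as possible. The data are balanced, with $Z=\Theta(d)$ and $\bar\beta=2/m$.

A minimizer gives weight zero to the remaining features. It is unique because the chain features are linearly independent.

The residuals of the first $4K$ examples always sum to $-1$. The loss is therefore minimized by $w_j=1-j/(4K)$ for $j<4K$, where it equals $1/(8mK)$. As $\lambda\to0$, the minimizer tends to this vector. Fix $\lambda$ so small that $P(\mathbf w^\star)\le1/(4mK)$ and $\|\mathbf w^\star\|_2^2=\Theta(K)$, and put $\epsilon=1/(8mK)$. Then $\kappa=\Theta(K^2)$.

A vector that uses no chain feature of index $K$ or more has loss at least $1/(2mK)$, so it is not $\epsilon$-accurate. At a point supported on features $1,\dots,t$, only features $1,\dots,t+1$ can have a non-zero derivative. A successful method must therefore discover features $1,\dots,K$ in order.

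When feature $t$ is discovered (or at the start, for $t=0$), the history depends only on the positions of the first $t$ features. The position of feature $t+1$ is then uniform among the $d-t\ge7d/8$ other positions, and the answers do not depend on it until it is queried. Hence it is discovered within $d/8$ further queries with probability at most $1/7$.

The expected number of such fast discoveries is at most $K/7$. Success with fewer than $dK/16$ queries requires more than $K/2$ of them. Markov's inequality finishes the proof. ■

## Appendix B.

Carmon et al. (2020) maintain exponential weights with a fixed dense drift approximately, by means of Taylor expansions. We need only to sample from such weights, and a simpler structure does this exactly.

**Lemma 6** *Let $\mu_1,\dots,\mu_n$ be fixed reals. Let $o_1,\dots,o_n$ start at zero and change one entry at a time while a clock $t$ runs from $1$ to $T$. Assume that $|o_j|\le t$ for all $j$ whenever a sample is requested. With $\tilde O(n+T)$ total overhead, each change takes time $\tilde O(1)$, and each exact sample from $p_j\propto\exp(o_j-t\mu_j)$ takes expected time $\tilde O(1)$.*

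In Algorithm 1 we take $\mu_j=\eta g_{1,j}$ and $o_j=-\sum_{t'<t}\mathrm{clip}(\eta\xi_{t',j})$.

**Proof** Shift the $\mu_j$ so that the smallest is zero. Let $\mu_j'=\min\{\mu_j,2+\ln n\}$ and $k_j=\lfloor T\mu_j'\rfloor$. Write each $k_j$ with $K$ bits, where $2^K=O(T\ln n)$. For $0\le i<K$ and $j\le n$ define

$$f_i(t)=\exp\Big(-\frac1K\Big\lfloor\frac{Kt2^i}{T}\Big\rfloor\Big),\qquad \tilde\omega_j=e^{o_j}\prod_{i:\ \text{bit }i\text{ of }k_j\text{ is }1}f_i(t).$$

Let $\omega_j=e^{o_j-t\mu_j}$ and $\omega_j'=e^{o_j-t\mu_j'}$. Rounding $T\mu'_j$ raises the exponent by at most one, and so do the roundings in all the $f_i$ together. Thus $\omega_j\le\omega_j'\le\tilde\omega_j\le e^2\omega_j'$.

An index with $\mu_j'\ne\mu_j$ has $\omega_j'\le e^{-t}/n$, while an index with $\mu_j=0$ has $\omega_j\ge e^{-t}$. Hence $\sum_j\tilde\omega_j\le2e^2\sum_j\omega_j$. We draw $j$ in proportion to $\tilde\omega_j$ and accept it with probability $\omega_j/\tilde\omega_j$. This gives an exact sample after $O(1)$ trials in expectation.

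To draw the proposals, keep a complete binary tree with leaves $0,\dots,2^K-1$. Each leaf stores the sum of $e^{o_j}$ over the indices whose $k_j$ equals its label, together with a tree of partial sums over those indices. A node of height $i+1$ stores the value of its left child plus $f_i(t)$ times the value of its right child. A proposal is a random walk down from the root, and a change of $o_j$ updates one path. Both take time $O(K+\log n)$.

The factor $f_i$ changes at most $K2^i$ times. After each change we recompute the nodes of height greater than $i$, of which there are fewer than $2^{K-i}$. The total cost of these recomputations is $O(K^22^K)=\tilde O(T)$. ■
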